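# Unbalanced Trees and the Cost of Learning from Equivalence and Membership Queries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

Maass and Turán proved that learning a concept class $\mathcal C$ takes $\Omega(\text{VC-dim}(\mathcal C))$ equivalence and membership queries. Auer and Long raised this to $\log(4/3)$ times the Littlestone dimension. We prove a stronger inequality. If a membership query costs $1$ and a counterexample costs $c\ge1$, then learning $\mathcal C$ costs at least
$$\log\sum_{\ell}(1+2^{-c})^{-\text{depth}(\ell)},$$
where $\ell$ ranges over the leaves of any binary tree, balanced or not, that $\mathcal C$ shatters. For $c=1$ complete trees give the bound of Auer and Long, and other trees improve it by a factor that can approach $1/\log(4/3)\approx2.41$. As $c$ grows the improvement is unbounded.

The inequality also holds for learners that use arbitrary hypotheses and arbitrary yes-no questions. For these learners it determines the optimal cost of *every* class, up to a factor $\min(3,\frac{c+1}{c-1})$ and an additive $1$. In the original model it is optimal for every tree up to a logarithmic additive term. For complete trees and $c=1$ it is optimal up to an additive constant.

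## 1. Introduction.

We work in Angluin's model [A]. The learner knows a nonempty concept class $\mathcal C\subseteq2^X$ over a finite domain $X$ and has to find a target $C_T\in\mathcal C$. Sets are identified with their characteristic functions, and logarithms have base 2.

An "equivalence query" proposes a hypothesis $H$. If $H=C_T$ the process is over. Otherwise the environment returns a counterexample $x\in H\Delta C_T$ of its choice. A "membership query" asks for a value $C_T(x)$. More generally, a "question" asks whether $C_T$ lies in an arbitrary subclass of $\mathcal C$.

Fix a price $c\ge1$ and put $\theta:=2^{-c}$. A run with $m$ membership queries or questions and $e$ counterexamples has cost $m+ce$. The least worst-case cost of a deterministic learner is denoted by

- $\text{LC-MEMB}_c(\mathcal C)$ if it uses hypotheses from $\mathcal C$ and membership queries,
- $\text{LC-ARB-ASK}_c(\mathcal C)$ if it uses arbitrary hypotheses and arbitrary questions.

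Clearly $\text{LC-MEMB}_c\ge\text{LC-ARB-ASK}_c$. For $c=1$ we omit the index, and LC-MEMB is then the quantity studied in [MT2]. We write $\text{LC-ARB}(\mathcal C)$ for the number of counterexamples needed with arbitrary hypotheses and no other queries.

The main theorem of Maass and Turán [MT2] is $\text{LC-MEMB}(\mathcal C)\ge\frac17\text{VC-dim}(\mathcal C)$. They asked whether the VC-dimension can be replaced by the larger quantity LC-ARB, up to a constant factor. Auer and Long [AL] settled this by proving
$$\text{LC-MEMB}(\mathcal C)\ \ge\ \log(4/3)\cdot\text{LC-ARB}(\mathcal C)\ \ge\ \log(4/3)\cdot\text{VC-dim}(\mathcal C),\tag{1}$$
and they also treated arbitrary questions. Klasner and Simon [KS] gave bounds for queries with boundedly many answers, in terms of the VC-dimension and of the number of traces on sets of a given size.

By examples from [MT1], the constant $\log(4/3)$ is optimal for both parameters in (1). An improvement in the leading term therefore needs a finer parameter.

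A "tree" is a finite rooted tree in which every inner node $v$ has two children $v0$ and $v1$. Nodes are binary strings, $|v|$ is the depth of $v$, and $\sqsubseteq$ is the prefix order. The class $\mathcal C$ "shatters" a tree if the inner nodes can be labeled with points $x_v\in X$, and the leaves with concepts $C_\ell\in\mathcal C$, so that $C_\ell(x_v)=b$ whenever $vb\sqsubseteq\ell$. Littlestone [L] proved that $\text{LC-ARB}(\mathcal C)$ is the largest depth of a shattered *complete* tree. We allow all trees and set
$$W(\mathcal C):=\max_{T\text{ shattered by }\mathcal C}\ \sum_{\ell\text{ leaf of }T}(1+\theta)^{-|\ell|},\qquad \text{T-dim}_c(\mathcal C):=\log W(\mathcal C).$$
We call the sum the "weight" of $T$. Unbalanced shattered trees have been used before. Bhaskar [B] counts their leaves, and Filmus, Hanneke, Mehalel and Moran [FHMM] use their average depth to characterize randomized prediction without queries.

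In section 2 we prove $\text{LC-ARB-ASK}_c(\mathcal C)\ge\text{T-dim}_c(\mathcal C)$. We apply this to a class for which it gives the asymptotically exact cost, while (1) does not.

In section 3 we prove a matching upper bound for every class, for learners that may ask arbitrary questions. Thus T-dim describes the whole trade-off between questions and counterexamples. The Littlestone dimension does so only when the two have comparable prices.

In section 4 we return to membership queries and hypotheses from the class. There the bound is not tight for every class. We show, however, that no substantially larger bound can be deduced from any shattered tree.

## 2. A Lower Bound in Terms of Unbalanced Trees.

The following result also covers randomized learners. A run that never proposes the target is given cost $\infty$.

**Theorem 1.** For every concept class $\mathcal C$ and every $c\ge1$,
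$$\text{LC-MEMB}_c(\mathcal C)\ \ge\ \text{LC-ARB-ASK}_c(\mathcal C)\ \ge\ \text{T-dim}_c(\mathcal C).$$
Moreover there are a distribution of targets and a fixed rule for choosing counterexamples such that every randomized learner, with arbitrary hypotheses and questions, satisfies
$$\mathbf E\big[2^{-\text{cost}}\big]\le2^{-\text{T-dim}_c(\mathcal C)}.$$

**Remarks.**

1. By Jensen's inequality the expected cost is at least $\text{T-dim}_c(\mathcal C)$. By Markov's inequality a learner with budget $q$ succeeds with probability at most $2^{q-\text{T-dim}_c(\mathcal C)}$.

2. A complete tree of depth $d$ has weight $(2/(1+\theta))^d$. Hence
$$\text{T-dim}_c(\mathcal C)\ge\log\frac2{1+\theta}\cdot\text{LC-ARB}(\mathcal C),\tag2$$
and Theorem 1 contains (1).

3. Give each leaf $\ell$ the probability $2^{-|\ell|}$. For $c=1$ the weight of a tree is $\mathbf E[(4/3)^{|\ell|}]\ge(4/3)^{\mathbf E|\ell|}$. The randomized Littlestone dimension $\text{RL}(\mathcal C)$ of [FHMM] is half the largest value of $\mathbf E|\ell|$ over shattered trees. So we obtain
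$$\text{LC-MEMB}(\mathcal C)\ge\text{T-dim}_1(\mathcal C)\ge2\log(4/3)\,\text{RL}(\mathcal C)\ge\log(4/3)\,\text{LC-ARB}(\mathcal C).$$

4. Discounting each answer and each mistake by a fixed factor is the weighted majority idea [LW] that underlies [AL]. We use it on the side of the adversary. The counterexample rule below is the usual one induced by a decision tree (see e.g. [BLMMN]).

**Proof of Theorem 1.** Fix a labeled shattered tree of weight $W(\mathcal C)$. Choose the target $C_\ell$ with probability $(1+\theta)^{-|\ell|}/W(\mathcal C)$.

A hypothesis $H$ determines a leaf $h(H)$: start at the root and always pass from $v$ to $vb$, where $b=H(x_v)$. If $h(H)\neq\ell$, the environment returns $x_v$ for the last common node $v$ of the paths to $h(H)$ and to $\ell$. This point is a counterexample. If $h(H)=\ell$ but $H\ne C_\ell$, it returns any fixed counterexample.

For a deterministic learner $A$, let $\kappa_A(\ell)$ be the cost incurred on target $C_\ell$ before the first hypothesis with $h(H)=\ell$. Put $\kappa_A(\ell):=\infty$ if there is no such hypothesis. The total cost is at least $\kappa_A(\ell)$.

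**Lemma 1.** Let $u$ be a node, and let $L$ be a set of leaves $\ell\sqsupseteq u$ with $\kappa_A(\ell)<\infty$. Then
$$\sum_{\ell\in L}2^{-\kappa_A(\ell)}(1+\theta)^{|u|-|\ell|}\le1 .$$

**Proof of Lemma 1.** The case $L=\emptyset$ is trivial. Otherwise we use induction, simultaneously for all $A$, $u$ and $L$, on the largest number of queries that $A$ makes for some $\ell\in L$ up to and including the first hypothesis with $h(H)=\ell$. We split $L$ according to the first reply and apply the induction hypothesis to the continuations of $A$.

*Case I. The first query is a question.* Each of the two answers contributes at most $\frac12$.

*Case II. The first query is a hypothesis $H$ with $h(H)\not\sqsupseteq u$.* All $\ell\in L$ receive the same counterexample, so the sum is at most $\theta$.

*Case III. The first query is a hypothesis $H$ with $h(H)\sqsupseteq u$.* Put $k:=|h(H)|-|u|$. The leaf $h(H)$ contributes at most $(1+\theta)^{-k}$. For $1\le j\le k$, consider the leaves whose paths leave the path from $u$ to $h(H)$ in its $j$-th step. They lie below one node of depth $|u|+j$, and they receive the same counterexample. By the induction hypothesis for that node they contribute at most $\theta(1+\theta)^{-j}$. Finally
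$$(1+\theta)^{-k}+\sum_{j=1}^k\theta(1+\theta)^{-j}=1.\qquad\square$$

With $u$ the root, Lemma 1 gives $\mathbf E[2^{-\text{cost}}]\le1/W(\mathcal C)$ for every deterministic learner. In particular some target costs at least $\log W(\mathcal C)$. For a randomized learner we average over its random choices. $\square$

As an application, let $\text{SUBSPACE}_n$ be the class of linear subspaces of $\mathbf F_2^n$. Both VC-dim and LC-ARB equal $n$ for this class, so (1) gives about $0.415n$. At no price can these two parameters give more than $n$, because the power set of $n$ points is learned with $n$ membership queries.

**Theorem 2.** For all $c\ge1$,
$$c\,(n-c-\log\log4n-2)\ \le\ \text{T-dim}_c(\text{SUBSPACE}_n)\ \le\ \text{LC-MEMB}_c(\text{SUBSPACE}_n)\ \le\ cn .$$
Thus Theorem 1 is asymptotically exact for this class whenever $c=o(n)$.

**Proof.** For the upper bound, always propose the span of the counterexamples received so far. Each counterexample raises its dimension.

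For $B\ge2$ define trees $T_{k,B}$ as follows. The tree $T_{0,B}$ is a leaf. The tree $T_{k,B}$ is a chain of $B-1$ inner nodes with a copy of $T_{k-1,B}$ at each of its $B$ exits. The $j$-th exit has depth at most $j$, and $1+\theta\ge2^\theta$. So the weight of $T_{k,B}$ is at least
$$\Big(\sum_{j=1}^B(1+\theta)^{-j}\Big)^k=\theta^{-k}\big(1-(1+\theta)^{-B}\big)^k\ge2^{ck}\big(1-k2^{-\theta B}\big).\tag3$$

Put $b:=\lceil c+\log\log4n\rceil$, $B:=2^b$ and $k:=n-b$. If $k\le0$ the lower bound is trivial. Otherwise the graphs of the linear maps $\varphi:\mathbf F_2^k\to\mathbf F_2^b$ shatter $T_{k,B}$. Indeed, label each chain of the $i$-th layer with $B-1$ of the points $(e_i,y)$, $y\in\mathbf F_2^b$, where $e_i$ is the $i$-th unit vector. The exit taken from that chain specifies $\varphi(e_i)$. By (3) the weight is at least $\frac34\,2^{ck}$, which gives the claim. $\square$

**Remark.** Theorem 1 can be strong even when the class has very few traces. For each word of length at most $k$ over $B$ letters, form the set of its nonempty prefixes. The class of these sets shatters $T_{k,B}$, so by (3) its T-dim is at least $ck-o(1)$ as $B\to\infty$. It can be learned with $k$ counterexamples. Its VC-dimension is 1, however. Hence it has no more traces than the class of sets with at most one element, which is learned with a single counterexample.

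## 3. A Matching Upper Bound for Learning With Arbitrary Questions.

In the more powerful of our two models the bound of Theorem 1 is essentially attained by every class.

**Theorem 3.** Let $\mathcal C$ be any concept class and $t:=\text{T-dim}_c(\mathcal C)$. For $c>1$,
$$t\ \le\ \text{LC-ARB-ASK}_c(\mathcal C)\ \le\ \frac{c+1}{c-1}\,t+1 .$$
For all $c\ge1$ one has $\text{LC-ARB-ASK}_c(\mathcal C)\le3t+1$.

**Remarks.**

1. Neither $|X|$ nor $|\mathcal C|$ enters these estimates.

2. The learner below splits the candidates while a sufficiently balanced point exists, and then proposes a majority hypothesis. Bshouty, Goldman, Hancock and Matar [BGHM] use this alternation with the number of candidates as the measure of progress. We use a power of $W$ instead, and ask for the outcome of many splits at once.

3. Arbitrary questions are needed in Theorem 3. For the class of subsets of size at most 1 of an $N$-element domain, and $c=N$, one has $t\le\log(N+1)$. With membership queries the cost is $N$.

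**Proof of Theorem 3.** The lower bound is Theorem 1. For $V\subseteq\mathcal C$ put $V_{x,b}:=\{C\in V\mid C(x)=b\}$, and set $W(\emptyset):=0$. The function $W$ is monotone, and $W(V)\ge1$ for $V\ne\emptyset$. Furthermore
$$W(V_{x,0})+W(V_{x,1})\le(1+\theta)W(V).\tag4$$
This is trivial if one part is empty. Otherwise it follows by joining optimal trees for the two parts below a new root labeled $x$.

Let $c>1$ and $\alpha:=c/(c-1)$. Then $2\theta<1$ and $(2\theta)^\alpha=\theta$. Call a point $x$ "balanced" for a nonempty class $U$ if $W(U_{x,b})\ge2\theta\,W(U)$ for both $b$.

**Lemma 2.** If $x$ is balanced for $U$, then $W(U_{x,0})^\alpha+W(U_{x,1})^\alpha\le W(U)^\alpha$.

**Proof of Lemma 2.** Put $a_b:=W(U_{x,b})/W(U)$. By (4) we have $a_1\le1+\theta-a_0$ and $2\theta\le a_0\le1-\theta$. The function $z^\alpha+(1+\theta-z)^\alpha$ is convex on $[2\theta,1-\theta]$. At both endpoints its value is
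$$(2\theta)^\alpha+(1-\theta)^\alpha\le\theta+(1-\theta)=1.\qquad\square$$

The learner maintains a class $V$ that contains the target, initially $V=\mathcal C$. A round has three steps.

I. Without making any query, the learner partitions $V$. It starts with the single part $V$, and as long as some part has a balanced point, it splits that part at such a point. By Lemma 2 the final parts $U$ satisfy $\sum_UW(U)^\alpha\le W(V)^\alpha$.

II. By Kraft's inequality the final parts have a prefix code in which the word for $U$ has length $\lceil\alpha\log(W(V)/W(U))\rceil$. The learner asks, bit by bit, for the word of the part $U$ that contains the target.

III. For each $x$ there is a value $b_x$ with $W(U_{x,b_x})<2\theta\,W(U)$. The learner proposes the hypothesis $H(x):=1-b_x$. If it receives a counterexample $x$, it begins a new round with $V:=U_{x,b_x}$.

Consider $\alpha\log W$ of the current class. This quantity starts at $\alpha t$, never increases, and stays nonnegative. In step II the number of questions exceeds its decrease by at most 1. A counterexample in step III decreases it by at least $\alpha(c-1)=c$.

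A run with $m$ questions and $e$ counterexamples has $e+1$ rounds. Hence $ce\le\alpha t$, and
$$m+ce\ \le\ \alpha t+e+1\ \le\ \alpha t\Big(1+\frac1c\Big)+1\ =\ \frac{c+1}{c-1}\,t+1 .$$
For $c\ge2$ this is at most $3t+1$.

For $1\le c\le2$ the learner asks no questions and pays $c\cdot\text{LC-ARB}(\mathcal C)$. By (2) this is at most $ct/f(c)$, where $f(c):=\log(2/(1+2^{-c}))$. Since $f$ is concave and $f(0)=0$, we have $c/f(c)\le2/f(2)<3$. $\square$

Theorems 1 and 3 together determine, up to a constant factor, which pairs of separate budgets suffice for a class. They also show that arbitrary questions can be simulated by membership queries.

**Corollary.** Allow arbitrary hypotheses.

a) Let $m\ge e\ge1$ and $c:=m/e$. If $\mathcal C$ can be learned with $m$ questions and $e$ counterexamples, then $\text{T-dim}_c(\mathcal C)\le2m$. Conversely, if $\text{T-dim}_c(\mathcal C)\le2m$, then $7m$ questions and $7e$ counterexamples suffice.

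b) If $\mathcal C$ can be learned with $m$ questions and $e$ counterexamples, then for every $c>1$ it can be learned with at most $2^c(m+ce)$ membership queries and $(m+ce)/(c-1)$ counterexamples.

**Proof.** The first half of a) is Theorem 1. In the second half Theorem 3 gives cost at most $6m+1\le7m$, which bounds both counts.

For b), Theorem 1 gives $t\le m+ce$. Replace step II by membership queries at the successive splitting points. By (4), each of these multiplies $W$ by at most $1-\theta$, so there are at most $t/\theta$ of them. As before there are at most $t/(c-1)$ counterexamples. $\square$

## 4. On the Optimality of the Bound for Membership Queries.

We now show that Theorem 1 extracts from a shattered tree almost everything that the tree implies for the model of [MT2].

**Theorem 4.** Let $c\ge1$, let $\mathcal C$ shatter the tree $T$, and put $t:=\text{T-dim}_c(\mathcal C)$. Then some class $\mathcal D$ shatters $T$ and satisfies
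$$\text{LC-MEMB}_c(\mathcal D)\le t+2\log(t+1)+6 .$$

**Remarks.**

1. At an extra cost of $c$, a single class can shatter all the trees that $\mathcal C$ shatters. Place the classes $\mathcal D$ for these finitely many trees on disjoint domains. Add a private marker point to all concepts of each class, and take the union together with $\emptyset$. The learner first proposes $\emptyset$, and any counterexample identifies the tree.

2. The experts with error allowances used below come from the pathological liar game, or equivalently from adaptive covering codes (see [CE]). That game is played on complete trees.

**Proof of Theorem 4.** We first give a way to build classes that are easy to learn. A "plan" for $T$ is a finite rooted forest, whose vertices we call "guesses", with the following data.

- Each guess $g$ has a start node $u(g)$ in $T$ and a leaf $h(g)\sqsupseteq u(g)$.
- The roots of the forest start at the root of $T$. A child of $g$ starts at a node that hangs off the path from $u(g)$ to $h(g)$. This means a node $v\bar b$ with $u(g)\sqsubseteq v$ and $vb\sqsubseteq h(g)$, where $\bar b=1-b$.
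- The roots form one "family". The children of a guess that share a start node also form a family. The members of each family carry the words of a prefix code. A family with one member may use the empty word.

The cost of $g$ is the total length of the words of $g$ and its ancestors, plus $c$ times the number of its proper ancestors. The plan is "complete" if every leaf of $T$ equals $h(g)$ for some $g$.

**Lemma 3.** If $T$ has a complete plan in which all costs are at most $q$, then some class $\mathcal D$ shatters $T$ and has $\text{LC-MEMB}_c(\mathcal D)\le q$.

**Proof of Lemma 3.** The domain consists of the inner nodes of $T$ and of points $(F,j)$, where $F$ is a family and $j$ is a position in its longest word. For a guess $g$ with line of ancestors $g_0,\dots,g_k=g$ we define a concept $D_g$.

- If some $g_i$ lies in $F$ and its word has a $j$-th bit, then $D_g(F,j)$ is this bit. Otherwise $D_g(F,j):=0$.
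- For an inner node $y$ take the largest $i$ with $y\sqsubseteq h(g_i)$, and let $D_g(y)$ be the bit that follows $y$ in $h(g_i)$. If there is no such $i$, put $D_g(y):=0$.

Let $\mathcal D$ be the class of all $D_g$. The concept $D_g$ agrees with the path to $h(g)$, so $\mathcal D$ shatters $T$.

Let the target be $D_{g^*}$. The learner maintains a family that contains a member $g$ of the line of $g^*$, beginning with the family of roots. It reads the word of $g$ by membership queries and then proposes $D_g$. If $g=g^*$ it is done.

Otherwise the line of $g^*$ continues in a family $F'$ of children of $g$, with start node $v\bar b$. Then $D_g$ and $D_{g^*}$ differ at $v$. We claim that they can differ only

- at $v$,
- at nodes $y\sqsupseteq v\bar b$,
- at points belonging to $F'$ or to families that descend from it.

For the points $(F,j)$ this is clear. Let $y$ be an inner node with $y\ne v$ and $y\not\sqsupseteq v\bar b$. Suppose $y\sqsubseteq h(g')$ for some guess $g'$ after $g$ in the line of $g^*$. All such leaves $h(g')$ extend $v\bar b$. So $y$ is a proper prefix of $v$, and both concepts give the bit that follows $y$ in $v$. If there is no such $g'$, both values at $y$ are determined by the line of $g$. This proves the claim.

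For different families $F'$ of children of $g$, the sets of points listed in the claim are disjoint. Hence any counterexample reveals $F'$, and the learner continues with this family. Its total cost is the cost of $g^*$. $\square$

To construct a plan we use "experts". An expert predicts one child at each inner node of $T$, and it has an integer allowance $s\ge0$. It "covers" a leaf if at most $s$ of its predictions along the path to that leaf are wrong.

Fix a labeling of $T$ by $\mathcal C$. Let $W_v$ be the value of $W$ for the subclass of $\mathcal C$ that agrees with the path to $v$. Thus $W_v\ge1$ for all $v$, and at the root $W_v=2^t$. Put $K:=3t+2$. Choose the allowances so that, for each $s\ge0$, exactly $\lfloor K2^t\theta^s\rfloor$ experts have allowance at least $s$.

We define the predictions from the root downwards. The remaining allowance of an expert at $v$ is its allowance minus its errors on the way to $v$. Let $N_s(v)$ be the number of experts whose remaining allowance at $v$ is at least $s$.

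At an inner node $v$, name the children $v^+$ and $v^-$ so that $W_{v^+}\ge W_{v^-}$. Choose $p\in[0,1]$ with $p+(1-p)\theta=\max(\theta,W_{v^+}/W_v)$. By (4) and monotonicity,
$$W_{v^+}\le\big(p+(1-p)\theta\big)W_v,\qquad W_{v^-}\le\big((1-p)+p\theta\big)W_v.\tag5$$
Let $n_s:=N_s(v)-N_{s+1}(v)$. Of the $n_s$ experts with remaining allowance exactly $s\ge0$, let $\lceil pn_s\rceil$ predict $v^+$ and the others $v^-$. Experts with negative remaining allowance predict arbitrarily. Then
$$\begin{aligned}N_s(v^+)&\ge pN_s(v)+(1-p)N_{s+1}(v),\\ N_s(v^-)&\ge(1-p)N_s(v)+pN_{s+1}(v)-1 .\end{aligned}$$

Let $j(v)$ be the number of steps to a child of the form $y^-$ on the path to $v$. With (5), induction on $|v|$ gives
$$N_s(v)\ge KW_v\theta^s-1-j(v)\qquad\text{for all }s\ge0 .$$
By (4), each step counted by $j(v)$ multiplies $W$ by at most $(1+\theta)/2\le3/4$, and the other steps do not increase it. Hence $j(v)\le t/\log(4/3)\le3t$. At every leaf $\ell$ we therefore have $N_0(\ell)\ge K-1-3t=1$. So every leaf is covered.

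Each expert, with allowance $s$, now gives one component of a plan. Every guess in the component follows the expert's predictions from its start node. The root has generation $0$. A guess of generation less than $s$ has one child, with the empty word, for each node that hangs off its path. The leaves $h(g)$ of the component are those covered by the expert, so the plan is complete.

All allowances are at most $t+\log K\le4t+1$. The word of a root encodes $s$ in $\lceil\log(4t+2)\rceil$ bits. It then encodes the expert, among those with allowance $s$, in $\lceil\log(K2^t\theta^s)\rceil$ bits. Since $\log\theta^s=-cs$, every guess has cost at most
$$t+\log(3t+2)+\log(4t+2)+2\le t+2\log(t+1)+6 .$$
Lemma 3 completes the proof. $\square$

For complete trees and $c=1$, the examples of [MT1] match (1) up to an additive $o(d)$, and Theorem 4 has a logarithmic error term. A learner that keeps some membership queries in reserve, and spends them after counterexamples, reduces the error to a constant.

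**Theorem 5.** For every $d\ge1$ there is a class $\mathcal D$ with $\text{LC-ARB}(\mathcal D)\ge d$ and
$$\text{LC-MEMB}(\mathcal D)\le\lceil d\log(4/3)\rceil+176 .$$
Hence the least value of LC-MEMB among classes with $\text{LC-ARB}\ge d$ is $d\log(4/3)+O(1)$.

**Proof.** Put $K:=42$, $q:=\lceil d\log(4/3)\rceil+4K+8$ and $\sigma(n):=\lfloor3n/8\rfloor+K$. We construct a complete plan, with costs at most $q$, for the complete tree of depth $d$. We first fix the shape of the forest and then choose the leaves $h(g)$.

*The forest.* The "height" of a guess $g$ is $d-|u(g)|$, and each guess has a budget. There are $2^{q-\sigma(d)}$ roots, with budget $\sigma(d)$. A guess with height $n$ and budget $s\ge1$ has one family of children for each height $n'$ with $0\le n'<n$. This family has $2^{s-1-s'}$ members, each with budget $s':=\min(s-1,\sigma(n'))$. Guesses with budget 0 have no children. All families use fixed-length codes, so a guess with budget $s$ has cost $q-s\le q$.

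*Good guesses.* The "type" of a guess is the set $J\subseteq\{0,\dots,d-1\}$ of heights in its line, the root excluded. Call $J$, and the guesses of type $J$, "good" if for all $0\le n\le d$:

a) $|J\cap[0,n)|\le\sigma(n)$,

b) $J\cup\{d\}$ meets the interval $[n,\frac{16}{15}n+K]$.

Choose $J$ at random, including each element independently with probability $1/3$. By Hoeffding's inequality, a) fails for a given $n\ge1$ with probability at most
$$\exp\big(-2(n/24+K)^2/n\big)\le\exp(-n/288-K/6).$$
Condition b) fails for a given $n$ with probability at most $(2/3)^{n/15+K}$. The total failure probability is at most $288\exp(-7)+38(2/3)^{42}<\frac12$. Therefore
$$\sum_{J\text{ good}}2^{-|J|}\ge\tfrac12(3/2)^d .$$

Let $J$ be good. By a) and induction along the line, the budget at each height $n\in J\cup\{d\}$ is at least $|J\cap[0,n)|$. So guesses of type $J$ exist. They have a common budget $s_J$, and their number is $2^{q-|J|-s_J}$. By b) with $n=0$ their height is at most $K$, so $s_J\le\sigma(K)\le2K$. The number $G$ of good guesses thus satisfies
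$$G\ge2^{q-2K-1}(3/2)^d\ge2^{d+2K+7}.\tag6$$

*The leaves.* We choose the strings $h(g)$ for all guesses together, one bit position at a time. Suppose that the first $j-1$ bits have been fixed, and put $n:=d-j+1$.

The guesses of height at least $n$ may choose their $j$-th bits freely. For any guess $g$, let $g^\circ$ be the last guess of height at least $n$ in its line. The first $j-1$ bits of $h(g)$ and $h(g^\circ)$ agree. Their $j$-th bits differ if the line of $g$ contains a guess of height $n-1$, and they agree otherwise.

Group the good guesses into blocks according to $g^\circ$. If the block of $g^\circ$ is nonempty, then by b) the height of $g^\circ$ is at most $\frac{16}{15}n+K$. So its budget $s$ is at most $\frac25n+2K$. For each set $I\subseteq\{0,\dots,n-1\}$ of further heights the block has at most $2^{s-|I|}$ members. Every block therefore has size at most
$$B_n:=2^{2n/5+2K}(3/2)^n .$$

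Let $G(y)$ be the number of good guesses with $y\sqsubseteq h(g)$, and consider a node $y$ of depth $j-1$. Changing the free bit of $g^\circ$ exchanges the contributions of its block to $G(y0)$ and $G(y1)$. Treat the blocks with prefix $y$ one at a time, always adding the larger contribution to the smaller running total. This gives $|G(y0)-G(y1)|\le B_n$, and hence $G(yb)\ge\frac12(G(y)-B_n)$ for both $b$.

Since $\frac34\cdot2^{2/5}<0.99$, it follows from (6) that every leaf $\ell$ satisfies
$$G(\ell)\ \ge\ 2^{-d}G-\sum_{n=1}^d2^{-n}B_n\ \ge\ 2^{2K}(128-99)\ >\ 0 .$$
So the plan is complete. Lemma 3 gives the class $\mathcal D$, and the last assertion of the theorem follows with (1). $\square$
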